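# Learning Lipschitz Feedback Policies with Several Inputs: Uniform Error, Lower Bounds and Closed-Loop Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Closed-loop guarantees for Lipschitz-constrained imitation depend on the largest error of the learned policy, whereas training minimizes an average loss. We determine how far apart these objectives can be. Suppose that some policy meeting the Lipschitz bound is within $\varepsilon$ of every demonstration. Over all datasets, the largest training error is of order $\varepsilon$ with one control input, of order $\varepsilon^{1/4}$ with two, and of order one with three or more. With three inputs, an arbitrarily small tightening of the Lipschitz bound can therefore change the learned policy by a fixed fraction of its range. For trajectories of an optimal expert, started uniformly in a ball of $\mathbb R^n$, the optimal exponent with three or more inputs is $2/(n+2)$. The lower bound extends to the closed-loop regret, even though a feasible policy has regret $O(\varepsilon)$. Finally, enlarging the Lipschitz bound by a factor $4/3$ restores a linear error bound in all dimensions, and this factor cannot be taken arbitrarily close to one.

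## I. Introduction

A bound on the Lipschitz constant of a feedback policy limits its response to corrupted measurements. Al Makdah, Krishnan and Pasqualetti [1] learn such policies from expert demonstrations by minimizing an average loss under the constraint $\mathrm{lip}(\pi)\le\alpha$. To gain robustness, they lower $\alpha$ below the Lipschitz constant $\alpha^*$ of the expert. Their stability and regret guarantees [1, Theorems III.3 and III.6] depend on the uniform distance between the learned policy $\widehat\pi$ and the expert $\pi^*$.

Their finite sample bound [1, Theorem IV.1] splits this distance into a sampling term and the largest training error $\varepsilon_{\rm train}$. The latter vanishes when $\alpha\ge\alpha^*$, but it is not estimated when $\alpha<\alpha^*$, which is where performance is traded for robustness. One would like to replace it by the smallest error that any feasible policy achieves. We ask when this is possible: if an $\alpha$-Lipschitz policy is uniformly close to the expert, is the learned policy close as well?

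**Related work.** The question draws on three lines of work.

*Lipschitz regression:* Vector-valued Lipschitz-constrained loss minimization is studied in [2], which derives its optimality conditions, and in [3], which gives algorithms and average risk bounds. The closest statistical work is [4], on sup-norm rates for Lipschitz least squares under random noise. It uses an approximation term and a strict margin in the Lipschitz constant. Amplification of uniform approximation error by least squares over linear spaces is studied in [5]. Our one-input bound is a standard comparison argument, analogous to the sup-norm stability of isotonic regression [6]. We know of no earlier counterpart to our results for several inputs.

*Lipschitz extension:* Kopecká [7] proved that Kirszbraun extensions can be chosen continuously in the uniform norm. Ciosmak [8] established the sharp square-root rate and a separation between one and several outputs. These results concern the existence of a nearby extension. We study the particular map selected by loss minimization, and find that two and three outputs also behave differently.

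*Imitation learning:* The lower bounds in [9] come from estimation errors that compound along trajectories. Ours come from the training objective and persist with unlimited data.

**Contributions.** We prove:

1. a sharp fourth-root bound for two inputs, independent of the state dimension and the dataset;
2. that no bound tending to zero with $\varepsilon$ holds over all datasets with three inputs;
3. a linear bound for any number of inputs under a constant margin, and the necessity of such a margin;
4. the sharp exponent for three or more inputs in the sampling model of [1], with a corresponding regret lower bound.

The lower bounds concern the learning problem of [1], not every learning method.

**Notation.** Norms are Euclidean, $B_r(x)$ is a closed ball, $a_+=\max\{a,0\}$, and $\|\cdot\|_\infty$ is the supremum norm on $B_r(0)$. We use Kirszbraun's theorem [10]: a Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^m$ extends to $\mathbb R^n$ with the same constant.

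## II. Problem formulation and outline of the approach

### A. Problem setup

Consider a system $x_{t+1}=f(x_t,u_t)$ with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The value and regret of a policy are

$$V^\pi(x_0)=\sum_{t\ge0}\gamma^tc(x_t,\pi(x_t)),\qquad \mathcal R(\pi)=\sup_{x\in B_r(0)}\{V^\pi(x)-V^{\pi^*}(x)\}.$$

The expert satisfies $\pi^*(0)=0$ and $\mathrm{lip}(\pi^*)=\alpha^*$.

A *dataset* is a finite list of pairs $(x,\pi^*(x))$, with repetitions allowed. Let $x_j$ be its distinct states, $w_j>0$ their frequencies, and $u_j=\pi^*(x_j)$. The learning problem of [1] is

$$\min_\pi\ \sum_jw_jL(\pi(x_j),u_j)\qquad\text{s.t.}\quad\mathrm{lip}(\pi)\le\alpha.\tag{1}$$

**Assumption II.1 (*Loss properties*).** The loss is $L(v,u)=\ell(\|v-u\|)$, where $\ell$ is continuously differentiable, $\ell'(0)=0$, and $\ell'$ is strictly increasing.

This assumption holds throughout. It covers the squared loss and the globally Lipschitz, strictly convex loss $\ell(s)=\sqrt{1+s^2}$. The fitted values $\widehat u_j=\widehat\pi(x_j)$ are then unique. Define

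$$\varepsilon_{\rm train}=\max_j\|\widehat u_j-u_j\|,\qquad \varepsilon_\alpha=\min_{\mathrm{lip}(g)\le\alpha}\max_j\|g(x_j)-u_j\|,\qquad U=\max_j\|u_j\|.$$

Thus $\varepsilon_\alpha$ is the error forced by the constraint. For data in $B_r(0)$ and $\alpha\le\alpha^*$, rescaling the expert shows that $\varepsilon_\alpha\le(\alpha^*-\alpha)r$. If every point of $B_r(0)$ is within $\rho$ of a data point, then, as in [1],

$$\|\widehat\pi-\pi^*\|_\infty\le(\alpha+\alpha^*)\rho+\varepsilon_{\rm train}.\tag{2}$$

Our objective is to compare $\varepsilon_{\rm train}$ with $\varepsilon_\alpha$.

### B. Outline of the approach

An active constraint in (1) acts as a taut cable between two fitted values, as in a tensegrity framework [11]. At the optimum, the cables at each node balance its residual.

In the plane, each boundary ray of the cone spanned by these cables is itself a cable direction. Following such rays gives a maximum principle. In three dimensions this property fails, and we construct a junction that multiplies a residual by any prescribed factor. Such junctions can be connected in series.

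## III. Uniform error of the learned policy

We first treat arbitrary datasets, and return to trajectories in Section IV. All proofs are in the Appendix.

### A. Dependence on the number of inputs

**Theorem III.1 (*One and two inputs*).**

*(i) If $m=1$, every dataset satisfies $\varepsilon_{\rm train}\le2\varepsilon_\alpha$.*

*(ii) If $m=2$, every dataset satisfies*
$$\varepsilon_{\rm train}\le10\,\varepsilon_\alpha^{1/4}\,U^{3/4}.$$

*(iii) The exponent in (ii) is optimal. For $m=2$, $n=1$, $\alpha=1$ and every $\varepsilon\in(0,1/100]$, there is a dataset with $U\le3$, $\varepsilon_\alpha\le3\varepsilon$ and $\varepsilon_{\rm train}\ge\varepsilon^{1/4}/2$.*

With at most two inputs, the training error therefore vanishes as $\alpha\uparrow\alpha^*$, uniformly over datasets in $B_r(0)$. This fails with three inputs.

**Theorem III.2 (*Three inputs*).** *There are absolute constants $c>0$ and $\lambda_0<1$ such that the following hold for all $m\ge3$, $n\ge2$ and $\alpha,r,\eta>0$.*

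*(i) There is a dataset in $B_r(0)$, generated by a policy with $\alpha^*\le(1+\eta)\alpha$, such that*
$$\varepsilon_\alpha\le\eta\,\alpha r\qquad\text{and}\qquad\varepsilon_{\rm train}\ge c\,\alpha r.$$

*(ii) There is a dataset in $B_r(0)$ with $\varepsilon_{\lambda_0\alpha}\le\eta\,\alpha r$ and $\varepsilon_{\rm train}\ge c\,\alpha r$.*

The dataset in (ii) agrees with a $\lambda_0\alpha$-Lipschitz policy except at one frequently visited state. An arbitrarily small corruption of the input recorded there moves the learned policy by $c\alpha r$ at another state.

### B. Learning with a margin

**Theorem III.3 (*Linear bound under a margin*).** *Let $\lambda\in(0,1)$ satisfy $\lambda^2+\lambda^4<1$. For all $m,n$ and every dataset,*
$$\varepsilon_{\rm train}\le\Big(1+\frac1{\sqrt{1-\lambda^2}-\lambda^2}\Big)\varepsilon_{\lambda\alpha}.$$
*In particular, $\varepsilon_{\rm train}\le12\,\varepsilon_{3\alpha/4}$. If $m=2$, then $\varepsilon_{\rm train}\le4\varepsilon_{\lambda\alpha}/(1-\lambda)$ for every $\lambda\in(0,1)$.*

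Together with (2), this gives
$$\|\widehat\pi-\pi^*\|_\infty\le(\alpha+\alpha^*)\rho+12\,\varepsilon_{3\alpha/4},$$
which is the type of estimate that the closed-loop theorems of [1] require. Theorem III.2-(ii) shows that, for $m\ge3$, the factor $3/4$ cannot be replaced by one arbitrarily close to $1$, whatever constant replaces $12$.

## IV. Learning from trajectories of an optimal expert

The datasets in Theorem III.2 have very unequal frequencies. In [1], the data consist of $N$ expert trajectories of length $T$, with independent initial states uniform in $B_r(0)$. This sampling rule limits the amplification, at a rate that deteriorates with the state dimension. Let $\widehat\pi_N$ be any solution of (1) for these data and the squared loss.

**Theorem IV.1 (*Sharp exponent and closed-loop regret*).**

***(i) Upper bound.*** *If some $\alpha$-Lipschitz policy $g$ satisfies $\|g-\pi^*\|_\infty\le\varepsilon$, then almost surely*
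$$\limsup_{N\to\infty}\|\widehat\pi_N-\pi^*\|_\infty\le C\varepsilon^{2/(n+2)},$$
*where $C$ depends only on $n,T,r$ and an upper bound on $\alpha+\alpha^*$.*

***(ii) Lower bound.*** *Fix $m\ge3$, $n\ge2$, $T\ge2$, $\gamma\in(0,1)$ and $\nu>2/(n+2)$. Let $\alpha=r=1$ and $c(x,u)=\|x\|^2+\|u\|^2$. For arbitrarily small $\varepsilon>0$, there are a system $f$ and an optimal policy $\pi^*$ such that:*

- *$f(0,0)=0$, and $f$ is $4$-Lipschitz in $x$ and $1$-Lipschitz in $u$;*
- *$\alpha^*\le2$ and $\|f(x,\pi^*(x))\|\le\frac34\|x\|$;*
- *some $1$-Lipschitz policy $g$ has $\|g-\pi^*\|_\infty\le\varepsilon$ and $\mathcal R(g)\le\varepsilon/(1-\gamma)$;*
- *almost surely,*
$$\liminf_{N\to\infty}\|\widehat\pi_N-\pi^*\|_\infty\ge\varepsilon^\nu\qquad\text{and}\qquad\liminf_{N\to\infty}\mathcal R(\widehat\pi_N)\ge\varepsilon^\nu.$$

Part (i) is elementary, and part (ii) shows that its exponent cannot be improved. By (2) and Theorem III.1, the corresponding exponent is $1$ for one input and at least $1/4$ for two, in every state dimension. Three is thus the smallest number of inputs for which the exponent tends to zero as $n$ grows.

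The systems in (ii) satisfy Assumptions II.1 and II.2-(i) of [1], and the expert is optimal for the given discount factor. We estimate their regrets directly, and neither use nor verify the remaining assumptions of [1].

## V. Examples

We now describe the datasets behind the lower bounds, with $\alpha=1$. Each example specifies the states, the demonstrated inputs $u$, a nearby feasible map $g$, and the fitted values $\widehat u$. The Appendix supplies frequencies for which $\widehat u$ is optimal.

### A. A coil with two inputs

Identify $\mathbb R^2$ with $\mathbb C$. Let $\theta=\sqrt\varepsilon\le1/10$, choose an integer $M\ge1/\varepsilon$, and put $\beta=1/(\theta M)\le\theta$. For $-M\le j\le0$, define

$$\varphi_j=\theta+j\varepsilon\beta\in[0,\theta],\qquad \widehat u_j=e^{\mathrm ij\beta},\qquad g_j=\frac{e^{\mathrm i\varphi_j}}{1+\varepsilon}\,\widehat u_j.$$

Append two nodes:

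$$\widehat u_1=1+\mathrm i,\quad\widehat u_2=\widehat u_1+\mathrm ie^{\mathrm i\varepsilon},\quad g_1=\widehat u_1+\sqrt{\theta/2}+\mathrm i\theta/2,\quad g_2=1+2\mathrm i.$$

The demonstrated inputs are $u_j=(1+\varepsilon+\mathrm i\varphi_j)\widehat u_j$ for $-M<j\le0$, and

$$u_{-M}=\widehat u_{-M}+\varepsilon(\widehat u_{-M}-\widehat u_{-M+1}),\qquad u_1=g_1,\qquad u_2=\widehat u_2+\varepsilon(\widehat u_2-\widehat u_1).$$

The states lie on the real line, with $x_{j+1}-x_j=|\widehat u_{j+1}-\widehat u_j|$. A radial discrepancy of order $\varepsilon$ accumulates around the coil into a slack $\sqrt\varepsilon$. The last two edges convert this slack into a transverse displacement of order $\varepsilon^{1/4}$.

### B. An amplifier with three inputs

Fix a gain $K$, a length ratio $\Lambda\in[2,K]$, and a number of stages $k\ge1$. Put $\tau=1/(6K)$ and $\vartheta=\arctan(\sqrt2\,\tau)$.

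In the input space, let $e_j=(1,0,0)$ for even $j$ and $e_j=(0,1,0)$ for odd $j$. Let $e_\perp=(0,0,1)$ and
$$h_j=e_{j-1}-\tau(e_j+e_\perp).$$

In the state plane, let $a_j$ alternate between two unit vectors at angle $\pi/2-\vartheta/8$. Let $d_j$ be $a_{j-1}$ rotated by $7\vartheta/8$ away from $a_j$.

The nodes are $A_0,\dots,A_k$ and $H_1,\dots,H_k$, and the index of a node is its *stage*. They form a tree with *main edges* $A_jA_{j+1}$ and *side edges* $A_jH_j$. Starting from $x(A_0)=0$ and $\widehat u(A_0)=0$, and with a small parameter $\sigma>0$, set

$$\begin{aligned}x(A_{j+1})-x(A_j)&=\Lambda^ja_j,&\widehat u(A_{j+1})-\widehat u(A_j)&=\Lambda^je_j,\\ x(H_j)-x(A_j)&=\sigma\Lambda^jd_j,&\widehat u(H_j)-\widehat u(A_j)&=\sigma\Lambda^jh_j/\|h_j\|.\end{aligned}$$

Define displacements by $s(A_0)=e_0$, $s(H_j)=\frac\tau2K^jh_j$, and

$$s(A_j)=K^j(5\tau e_{j-1}+e_j+2e_\perp)\quad(1\le j<k),\qquad s(A_k)=K^k(5\tau e_{k-1}+2e_k+2e_\perp).$$

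Finally, let $g=\widehat u+\kappa s$, and let $u=g$ except that $u(A_0)=-\kappa e_0$. Then

$$\max_p\|g_p-u_p\|=2\kappa,\qquad\|\widehat u(A_k)-u(A_k)\|\ge2\kappa K^k.\tag{3}$$

**Lemma V.1 (*Properties of the amplifier*).** *There are $\sigma\in(0,1/(10\Lambda)]$ and $\bar\kappa\in(0,1/4]$, depending only on $K$ and $\Lambda$, such that the following hold for every $k$, with $\kappa=\bar\kappa(\Lambda/K)^k$.*

*(i) The states are distinct, and $\widehat u$ and $g$ are $1$-Lipschitz on them. If $\Lambda=K$, then $\mathrm{lip}(g)\le\lambda_0(K)<1$.*

*(ii) For each admissible loss, there are positive weights for which $\widehat u$ solves (1). For the squared loss one may take*
$$w(A_j)=(GK)^{-j},\qquad w(H_j)=4\tau^{-2}(GK)^{-j},\qquad G=2/\tau+5\tau\le13K.$$

## VI. Conclusion

We have determined how far the training error in the guarantees of [1] can be replaced by the best feasible error. The replacement costs a constant with one input and a fourth root with two. With three inputs it fails over arbitrary datasets, and under trajectory sampling its optimal exponent is $2/(n+2)$. A constant margin in the Lipschitz bound removes these losses.

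Three questions remain open. The critical margin lies between $0.786$ and $\lambda_0$, and we have not identified it. Our two-input example uses a long state interval, so it does not determine the two-input exponent on a fixed ball. We also have not determined the rate over arbitrary datasets for $n=1$ and $m\ge3$.

## Appendix

In Sections A–D we rescale the states so that $\alpha=1$, and write $g_j=g(x_j)$.

### A. Optimality conditions

For $j\ne l$, write $j\sim l$ if $\|\widehat u_j-\widehat u_l\|=\|x_j-x_l\|$, and call such a pair *tight*. Let $\mathcal C_j$ be the convex cone generated by $\{\widehat u_l-\widehat u_j:l\sim j\}$, with $\mathcal C_j=\{0\}$ if this set is empty.

By Kirszbraun's theorem, (1) is a finite convex program with the constraints $\|\widehat u_j-\widehat u_l\|^2\le\|x_j-x_l\|^2$. Constant maps are strictly feasible. A feasible $\widehat u$ is therefore optimal if and only if there are symmetric multipliers $\mu_{jl}\ge0$ such that

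$$w_j\,\ell'(\|\widehat u_j-u_j\|)\frac{\widehat u_j-u_j}{\|\widehat u_j-u_j\|}=\sum_{l\sim j}\mu_{jl}(\widehat u_l-\widehat u_j),\tag{4}$$

where the left side is zero if $\widehat u_j=u_j$ (compare [2]). In particular,

$$\widehat u_j-u_j\in\mathcal C_j.\tag{5}$$

Projection onto $B_U(0)$ preserves feasibility and does not increase any residual. Hence $\|\widehat u_j\|\le U$, and a map attaining $\varepsilon_\alpha$ can also be taken bounded by $U$.

**Lemma A.1 (*Choice of weights*).** *Let $\widehat u$ be feasible, and fix a spanning tree of tight pairs. Suppose that every $u_j-\widehat u_j$ is nonzero and equals $\sum_lc_{jl}(\widehat u_j-\widehat u_l)$, where $l$ ranges over the tree neighbors of $j$ and all $c_{jl}>0$. Then $\widehat u$ solves (1) for some positive weights, and is a limit of solutions for datasets on the same state-input pairs.*

*Proof.* Proceeding from a root, choose $w_j'>0$ with $w_j'c_{jl}=w_l'c_{lj}$ on each edge. Then (4) holds with $\mu_{jl}=w_j'c_{jl}$ on the tree, zero multipliers elsewhere, and $w_j=w_j'\|u_j-\widehat u_j\|/\ell'(\|u_j-\widehat u_j\|)$. The minimizer is unique and lies in a fixed compact set, so it depends continuously on positive weights. Normalize the weights and approximate them by rational frequencies. ∎

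The next inequality is the one used in the usual proof of Kirszbraun's theorem.

**Lemma A.2 (*Rigidity*).** *For coefficients $c_l\ge0$,*
$$\Big\|\sum_{l\sim j}c_l(x_l-x_j)\Big\|\le\Big\|\sum_{l\sim j}c_l(\widehat u_l-\widehat u_j)\Big\|.$$
*If the right side is zero, any two distinct nodes with positive coefficients form a tight pair.*

*Proof.* For $l,l'\sim j$, feasibility gives
$$\langle x_l-x_j,x_{l'}-x_j\rangle\le\langle\widehat u_l-\widehat u_j,\widehat u_{l'}-\widehat u_j\rangle,$$
with equality exactly when $l=l'$ or $l\sim l'$. Multiply by $c_lc_{l'}$ and sum. If the right side of the sum vanishes, so does the left, and every inequality with $c_lc_{l'}>0$ is an equality. ∎

### B. Proof of Theorem III.1

*(i) One input.* Let $g$ attain $\varepsilon_\alpha$. Among the nodes maximizing $\widehat u_j-g_j$, choose one with the largest $\widehat u_j$. If $\widehat u_j>u_j$, then (5) gives $l\sim j$ with
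$$\widehat u_l-\widehat u_j=\|x_l-x_j\|\ge g_l-g_j,$$
contradicting the choice of $j$. Hence $\max_j(\widehat u_j-g_j)\le\varepsilon_\alpha$. The symmetric argument and the triangle inequality give the claim.

*(ii) Two inputs.* Let $\mathcal P_j$ be the convex hull of $\widehat u_j$ and all $\widehat u_l$ with $l\sim j$. Define the compact set
$$\mathcal E=\{(j,e):\|e\|=1,\ e\notin\operatorname{int}\mathcal C_j\}.$$
We need three facts.

**(F1)** If $l\sim j$ and $\widehat u_l$ is a vertex of $\mathcal P_j$, then $\widehat u_l-\widehat u_j\notin\mathcal C_l$.

Otherwise, $(\widehat u_j-\widehat u_l)+\sum_ic_i(\widehat u_i-\widehat u_l)=0$ for some nodes $i\sim l$ and $c_i>0$. By Lemma A.2, applied at $l$, all these $\widehat u_i$ lie in $\mathcal P_j$. Thus $\widehat u_l$ is a convex combination of points of $\mathcal P_j$ with positive weight on $\widehat u_j\ne\widehat u_l$. This is impossible for a vertex.

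**(F2)** If $e\in\partial\mathcal C_j$ is a unit vector, there is $l\sim j$ such that $\widehat u_l-\widehat u_j$ has direction $e$ and $(l,e)\in\mathcal E$.

Because $m=2$, the line $\widehat u_j+\mathbb Re$ supports $\mathcal P_j$. It meets $\mathcal P_j$ in a segment that extends beyond $\widehat u_j$ in direction $e$. The endpoint on that side is a vertex, and (F1) applies.

**(F3)** If $(j,e)\in\mathcal E$ and $0\ne z\in\operatorname{int}\mathcal C_j$, there is a unit vector $e'\in\partial\mathcal C_j$ with $\langle z,e'\rangle\ge\langle z,e\rangle$.

Indeed, rotate $e$ toward $z$ along the shorter arc until it meets $\partial\mathcal C_j$.

**Lemma A.3 (*Planar maximum principle*).** *Let $m=2$, $\eta\in(0,1)$, $\mathrm{lip}(g)\le1-\eta$, and $z_j=\widehat u_j-g_j$.*

*(a) If $\|g_j-u_j\|\le\delta$ for all $j$, then $\langle z_j,e\rangle\le\delta\sqrt{2/\eta}$ on $\mathcal E$.*

*(b) If $P\ge0$ and $\langle z_j,e\rangle\le P$ on $\mathcal E$, then $\|z_j\|\le2P/\sqrt\eta$ for all $j$.*

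*Proof.* Suppose that $l\sim j$ and $\widehat u_l-\widehat u_j=de$, with $d>0$ and $\|e\|=1$. Then $z_l-z_j$ lies in the ball of radius $(1-\eta)d$ about $de$. It is therefore nonzero, and the cosine of its angle with $e$ is at least $\sqrt{2\eta-\eta^2}$. Thus

$$\langle z_l-z_j,e\rangle>\sqrt\eta\,\|z_l-z_j\|.\tag{6}$$

(a) Maximize
$$\Psi(j,e)=\min\{\|z_j\|^2,\ \langle z_j,e\rangle_+^2+\delta^2\}$$
over $\mathcal E$, and suppose that the maximum exceeds $2\delta^2/\eta$. Every maximizer then satisfies $\langle z_j,e\rangle>\delta/\sqrt\eta$.

We may choose a maximizer with $e\in\partial\mathcal C_j$. If $z_j\in\operatorname{int}\mathcal C_j$, this follows from (F3). Otherwise, let $z'\in\partial\mathcal C_j$ be the projection of $z_j$ onto $\mathcal C_j$. By (5), $\|z_j-z'\|\le\delta$, so $z'\ne0$. The direction $e=z'/\|z'\|$ gives $\Psi(j,e)=\|z_j\|^2$, the largest possible value at $j$.

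Take $l$ from (F2), and let $e^\perp$ be a unit normal to $e$. For $i\in\{j,l\}$ we have $\langle z_i,e\rangle>0$, so
$$\Psi(i,e)=\langle z_i,e\rangle^2+\min\{|\langle z_i,e^\perp\rangle|,\delta\}^2.$$
On passing from $j$ to $l$, the first term increases by more than $2\delta\|z_l-z_j\|$, by (6). The second decreases by at most that amount. This contradicts maximality. Since $\langle z_j,e\rangle_+^2\le\Psi(j,e)$, part (a) follows.

(b) If $z_j=0$ or $z_j\notin\operatorname{int}\mathcal C_j$, then $\|z_j\|\le P$, by testing the direction of $z_j$. Maximize
$$\Phi(j,e)=\langle z_j,e\rangle+\sqrt\eta\,\|z_j\|$$
over $\mathcal E$. If a maximizer had $0\ne z_j\in\operatorname{int}\mathcal C_j$, then (F3), (F2) and (6) would produce a larger value. Hence $\Phi\le2P$ on $\mathcal E$.

It remains to bound a nonzero $z_j\in\operatorname{int}\mathcal C_j$. Since $z_j\in\mathcal C_j$, some vertex $\widehat u_l$ of $\mathcal P_j$ satisfies $\langle z_j,\widehat u_l-\widehat u_j\rangle>0$. Let $e$ be the direction of $\widehat u_l-\widehat u_j$. By (F1), $(l,e)\in\mathcal E$, and (6) gives $\sqrt\eta\,\|z_j\|\le\Phi(l,e)\le2P$. ∎

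To prove (ii), rescale states and inputs together so that $U=1$, and write $\varepsilon=\varepsilon_\alpha\le1$. The cases $U=0$ and $\varepsilon\in\{0,1\}$ are immediate. Choose $g$ attaining $\varepsilon$ with $\|g_j\|\le1$.

Apply Lemma A.3(a) to $(1-\varepsilon)g$, with $\eta=\varepsilon$ and $\delta=2\varepsilon$. On $\mathcal E$, this gives
$$\langle\widehat u_j-(1-\varepsilon)g_j,e\rangle\le3\sqrt\varepsilon,\qquad\text{and hence}\qquad\langle\widehat u_j-(1-\sqrt\varepsilon)g_j,e\rangle\le4\sqrt\varepsilon.$$
Now apply Lemma A.3(b) to $(1-\sqrt\varepsilon)g$, with $\eta=\sqrt\varepsilon$. We obtain
$$\varepsilon_{\rm train}\le8\varepsilon^{1/4}+\sqrt\varepsilon+\varepsilon\le10\varepsilon^{1/4}.$$

*(iii) Sharpness.* Consider the example of Section V-A. The states are collinear, so Lipschitz bounds need only be checked on consecutive nodes. These pairs are tight for $\widehat u$. For $j<0$, concavity of the sine gives
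$$|g_{j+1}-g_j|=\frac{2\sin((1+\varepsilon)\beta/2)}{1+\varepsilon}\le2\sin(\beta/2).$$
Moreover, $|g_0-(1+\mathrm i\theta)|\le3\varepsilon/2$, and
$$|g_1-(1+\mathrm i\theta)|=|g_2-g_1|=\sqrt{1-\theta/2+\theta^2/4}\le1-3\varepsilon/2.$$
Thus $g$ is $1$-Lipschitz. The inequality $|e^{\mathrm i\varphi}-1-\mathrm i\varphi|\le\varphi^2/2$ gives $|g_j-u_j|\le3\varepsilon$ at every node. Also $U\le3$.

We check the hypothesis of Lemma A.1 on the path. It holds by definition at the two ends.

- For $-M<j\le0$, divide by $\widehat u_j$. The vector $\widehat u_j-\widehat u_{j-1}$ then has argument $\pi/2-\beta/2$. The vector $\widehat u_j-\widehat u_{j+1}$ has argument $-\pi/2+\beta/2$, or $-\pi/2$ if $j=0$. The residual $\varepsilon+\mathrm i\varphi_j$ has argument in $[0,\pi/2-\arctan\theta]$, strictly between them.
- For $j=1$, the two vectors have arguments $\pi/2$ and $\varepsilon-\pi/2$. The residual has argument in $(0,\pi/2)$.

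Lemma A.1 applies, and $|u_1-\widehat u_1|\ge\varepsilon^{1/4}/\sqrt2$ proves the claim. ∎

### C. Proofs of Lemma V.1 and Theorem III.2

*(a) Feasibility of $\widehat u$.* Tree edges are tight by construction. For nonadjacent nodes $p,q$, orient their connecting path toward the larger stage, denoted by $j$. Its total length is at most $2\Lambda^j$.

Define the *gap* of two edges of the path as the inner product of their unit directions in state space minus the corresponding inner product in input space. Expanding both squared distances gives

$$\|x_p-x_q\|^2-\|\widehat u_p-\widehat u_q\|^2=2\sum_{\{E,E'\}}\operatorname{length}(E)\operatorname{length}(E')\operatorname{gap}(E,E'),\tag{7}$$

where the sum is over pairs of distinct edges. Two main edges have gap $0$ or $\sin(\vartheta/8)$. Consecutive edges have the following gaps:

| Path | Gap |
|---|---|
| $A_{i-1},A_i,A_{i+1}$ | $\sin(\vartheta/8)$ |
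| $A_{i-1},A_i,H_i$ | $\cos(7\vartheta/8)-\cos\vartheta$ |
| $H_i,A_i,A_{i+1}$ | $\sin(3\vartheta/4)-(\sin\vartheta)/\sqrt2$ |

All three are positive, the last because $\sin(3\vartheta/4)\ge\frac34\sin\vartheta$. Let $c_0$ be their minimum. Every gap is at least $-2$.

If the path has at least two main edges, the right side of (7) is at least $(2c_0\Lambda^{-3}-16\sigma)\Lambda^{2j}$. If it has exactly one, the right side is at least $(2c_0\sigma\Lambda^{-2}-4\sigma^2)\Lambda^{2j}$. Fix $\sigma$ small enough that both are at least $c_1\Lambda^{2j}$, with $c_1>0$ independent of $j$ and $k$. The states are then distinct, and $\widehat u$ is feasible.

*(b) Feasibility of $g$.* For two nodes whose larger stage is $j$, put $\kappa_j=\kappa(K/\Lambda)^j\le\bar\kappa$. Since $\|s\|\le3K^i$ at stage $i$,
$$\kappa\|s_p-s_q\|\le6\kappa_j\Lambda^j.$$
For nonadjacent nodes, replacing $\widehat u$ by $g$ increases the squared distance by at most $(24\kappa_j+36\kappa_j^2)\Lambda^{2j}$.

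On tree edges, the first-order change is negative:
$$\langle s(A_j)-s(A_{j-1}),e_{j-1}\rangle=5\tau K^j-K^{j-1}=-K^{j-1}/6,$$
$$\langle s(H_j)-s(A_j),h_j\rangle\le K^j\big(\tfrac\tau2(1+2\tau^2)-\tau\big)\le-\tau K^j/4.$$
The squared length of an edge thus decreases by at least $(c_2\kappa_j-36\kappa_j^2)\Lambda^{2j}$, where $c_2>0$ is independent of $j$ and $k$.

For sufficiently small $\bar\kappa$, all pairs consequently satisfy
$$\|g_p-g_q\|^2\le\|x_p-x_q\|^2-c_3\kappa_j\Lambda^{2j},$$
with $c_3>0$ independent of $j$ and $k$. If $\Lambda=K$, then $\kappa_j=\bar\kappa$, and $\|x_p-x_q\|\le2\Lambda^j$ gives $\mathrm{lip}(g)^2\le1-c_3\bar\kappa/4$. This proves Lemma V.1-(i).

*(c) Optimality of $\widehat u$.* With the weights in Lemma V.1-(ii), direct substitution gives

$$\frac{w_p(u_p-\widehat u_p)}\kappa=\begin{cases}-e_0,&p=A_0,\\ G^{-(j-1)}e_{j-1}-G^{-j}e_j-\frac2\tau G^{-j}h_j,&p=A_j,\ 1\le j<k,\\ G^{-(k-1)}e_{k-1}-\frac2\tau G^{-k}h_k,&p=A_k,\\ \frac2\tau G^{-j}h_j,&p=H_j.\end{cases}$$

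Each tree edge $pq$ contributes a positive multiple of $\widehat u_p-\widehat u_q$ at $p$, and the opposite vector at $q$. This is (4) for the squared loss. It also verifies the hypothesis of Lemma A.1, which handles the other losses. Lemma V.1 follows.

*(d) Proof of Theorem III.2.* Additional state and input coordinates can be set to zero without affecting (4).

For (i), take $K=4$ and $\Lambda=2$, so that $\kappa=\bar\kappa2^{-k}$. The states lie in a ball of radius $r=2^{k+1}$. By (3), $\varepsilon_\alpha\le2\kappa$, while the error at $A_k$ is at least $\bar\kappa r$. Every other node is at distance at least $1/2$ from $A_0$, so $u$ is $(1+4\kappa)$-Lipschitz. Translate the inputs so that $u(A_0)=0$, and extend $u$ to a policy.

For (ii), take $K=\Lambda=2$, with the same $r$. Now $\varepsilon_{\lambda_0}\le2\bar\kappa$, and the error at $A_k$ is again at least $\bar\kappa r$.

In both cases, choose $k$ large, use Lemma A.1 to obtain a dataset with at least half this error, and rescale to the prescribed $\alpha$ and $r$. ∎

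### D. Proof of Theorem III.3

Let $g:\mathbb R^n\to\mathbb R^m$ be $\lambda$-Lipschitz and attain $\varepsilon=\varepsilon_\lambda$. We double the variables, as in comparison arguments for viscosity solutions [12], using a quantity that also underlies the extension estimates of [7], [8]. Maximize
$$\Theta(j,\xi)=\|\widehat u_j-g(\xi)\|^2-\|x_j-\xi\|^2$$
over nodes $j$ and $\xi\in\mathbb R^n$. The maximum is attained because $\lambda<1$. At a maximizer, put $p=\widehat u_j-g(\xi)$ and $q=x_j-\xi$. Comparison with $(l,x_l)$ shows that $\|\widehat u_l-g_l\|\le\|p\|$ for every $l$. We may assume $p\ne0$.

First move $\xi$ to $\xi+tq$. For small $t>0$, maximality gives
$$(\|p\|-\lambda t\|q\|)^2-(1-t)^2\|q\|^2\le\|p\|^2-\|q\|^2.$$
Letting $t\downarrow0$ yields $\|q\|\le\lambda\|p\|$.

Next move $j$ to a node $l\sim j$. The quadratic terms cancel because the pair is tight, leaving
$$\langle p,\widehat u_l-\widehat u_j\rangle\le\langle q,x_l-x_j\rangle.$$
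By (5), the residual $y=\widehat u_j-u_j$ equals $\sum_{l\sim j}c_l(\widehat u_l-\widehat u_j)$ for some $c_l\ge0$. Summing with these coefficients and applying Lemma A.2, we get
$$\langle p,y\rangle\le\|q\|\|y\|\le\lambda\|p\|\|y\|.$$
It follows that $\|y-p\|^2\ge(1-\lambda^2)\|p\|^2$. On the other hand,
$$\|y-p\|=\|g(\xi)-u_j\|\le\lambda\|q\|+\varepsilon\le\lambda^2\|p\|+\varepsilon.$$
Therefore $(\sqrt{1-\lambda^2}-\lambda^2)\|p\|\le\varepsilon$. Since $\varepsilon_{\rm train}\le\|p\|+\varepsilon$, the first claim follows.

For $m=2$, apply both parts of Lemma A.3 to $g$, with $\eta=1-\lambda$. This gives $\varepsilon_{\rm train}\le2\sqrt2\,\varepsilon/\eta+\varepsilon\le4\varepsilon/\eta$. ∎

### E. Proof of Theorem IV.1

Let $X_0,X_1,\dots$ be a random expert trajectory, and define
$$J(\pi)=\sum_{t=0}^{T-1}\mathbb E\|\pi(X_t)-\pi^*(X_t)\|^2.$$
The states $X_0,\dots,X_{T-1}$ lie in a fixed compact set. On this set, the policies $\widehat\pi_N$ are uniformly bounded and $\alpha$-Lipschitz, so they belong to a class that is compact in the uniform norm. The strong law of large numbers holds uniformly over this class. Almost surely, every limit point of $\widehat\pi_N$ therefore minimizes $J$ among $\alpha$-Lipschitz maps. It suffices to estimate the error of such a minimizer $\pi$.

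*(i) Upper bound.* Let $h=\|\pi-\pi^*\|_\infty$ be attained at $x$, and put
$$b=\min\Big\{1,\frac h{4(\alpha+\alpha^*)r}\Big\}.$$
The error is at least $h/2$ on $(1-b)x+bB_r(0)$, a subset of $B_r(0)$ of relative volume $b^n$. Thus
$$h^2b^n/4\le J(\pi)\le J(g)\le T\varepsilon^2.$$
We may assume $\varepsilon\le\alpha^*r$, since the zero policy achieves that error. The bound follows.

*(ii) Lower bound.* Use the amplifier with $\Lambda=K\ge26$, so that $\kappa=\bar\kappa$. Constants below may depend on $K,n,\gamma$, but not on $k$.

*(a) The expert.* Let $v$ be the unit bisector of $a_0$ and $a_1$. Main edges make an angle at most $\pi/4$ with $v$. Also, $\|x(A_j)\|\ge K^{j-1}$ for $j\ge1$, and $\sigma K\le1/10$. Hence $\langle v,x_p\rangle\ge\|x_p\|/2$ for every node, which implies
$$\|x_p+tv\|\ge\|x_p\|+1\ge\max\{\|\widehat u_p\|,\|g_p\|\}\qquad(t\ge2).$$
A node of stage $j$ lies within $3K^j$ of $-2v$.

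Both $\widehat u$ and $g$ therefore remain $1$-Lipschitz if we define them to be zero on the ray $\{-tv:t\ge2\}$ and outside $B_{6K^k}(-2v)$. Extend them to $1$-Lipschitz maps $\widetilde\pi$ and $g$ on $\mathbb R^n$, and set
$$\pi^*(x)=g(x)-2\kappa(1-2\|x\|)_+\,e_0.$$
This map is $2$-Lipschitz and equals $u_p$ at every node.

Now scale states and inputs by $R/(3K^k)$, for a number $R$ chosen below. Translate the states so that the endpoint of the ray is $o=v/4$. Keeping the same symbols, we have:

- $\pi^*$, $g$ and $\widetilde\pi$ vanish on the segment $S=[0,o]$ and outside $B_{2R}(o)$;
- a node of stage $j$ satisfies $0<\|x_p-o\|\le RK^{j-k}$;
- by (3),
$$\|g-\pi^*\|_\infty=\varepsilon:=\tfrac23\kappa RK^{-k},\qquad\|\widehat u(A_k)-u(A_k)\|\ge\tfrac23\kappa R.\tag{8}$$

*(b) The system.* Choose balls $B_p$ of radii $\varrho_p=c_4w_p^{1/n}$ whose concentric doubles are disjoint and lie in $B_{1/4}(-3v/4)$. The weights decay geometrically, so this is possible with $c_4>0$ independent of $k$. Let $\varrho$ be the smallest radius, which belongs to $A_k$. Put $R=\omega\varrho$, where $0<\omega\le\gamma/128$ will be fixed in step (d). Define

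$$F(x)=\tfrac12\min\{\|x\|,\tfrac12\}\,v+\sum_p\Big(1-\frac{\operatorname{dist}(x,B_p)}{\|x_p-o\|}\Big)_+(x_p-o),$$

$$D(x,u)=\min\big\{\|u-\pi^*(x)\|,\ (\tfrac18-\|x-o\|)_+\big\},\qquad f(x,u)=F(x)+D(x,u)\,v.$$

The summands indexed by $p$ are $1$-Lipschitz and have disjoint supports, so their sum is $1$-Lipschitz. The stated Lipschitz bounds on $f$ follow, and $f(0,0)=0$. The expert's closed loop is $F$. It satisfies $\|F(x)\|\le\frac34\|x\|$ and maps all of $B_p$ to $x_p$.

*(c) Optimality and regret.* Write $V=V^{\pi^*}$. On $S$, we have $V(x)=\|x\|^2/(1-\gamma/4)$. Whenever $D(x,u)>0$, we have $\frac18\le\|x\|\le\frac38$, and both $F(x)=\|x\|v/2$ and $f(x,u)$ lie in $S$. Consequently, for all $x,u$,

$$\mathcal A(x,u):=c(x,u)+\gamma V(f(x,u))-V(x)=\|u\|^2-\|\pi^*(x)\|^2+\frac{\gamma\,(\|x\|D+D^2)}{1-\gamma/4}.$$

Where $\pi^*(x)\ne0$, we have $\|\pi^*(x)\|\le4R\le\frac18-\|x-o\|$, so that $D\ge\min\{\|u-\pi^*(x)\|,\|\pi^*(x)\|\}$. It follows that $\|u\|^2-\|\pi^*(x)\|^2\ge-8RD$ everywhere. Since $R\le\gamma/128$,

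$$\mathcal A(x,u)\ge\gamma D(x,u)/16\ge0.\tag{9}$$

The map $f$ takes values in $B_1(0)$, where $V$ is bounded. Telescoping gives the performance difference identity [13]: for every policy $\pi'$,
$$V^{\pi'}(x_0)-V(x_0)=\sum_{t\ge0}\gamma^t\mathcal A(x_t,\pi'(x_t)).\tag{10}$$
By (9), $\pi^*$ is optimal. Furthermore, since $\varepsilon\le R$,
$$\mathcal A(x,g(x))\le\varepsilon(8R+\varepsilon)+\tfrac43(\tfrac38+\varepsilon)\varepsilon\le\varepsilon.$$
Thus $\mathcal R(g)\le\varepsilon/(1-\gamma)$.

*(d) The learned policy.* Put
$$J_0(\pi)=\sum_p\varrho_p^n\|\pi(x_p)-u_p\|^2.$$
This is the contribution to $J$, at time $1$, of the events $X_0\in B_p$. Hence $J\ge J_0$.

We estimate the remaining contributions for $\widetilde\pi$. Its error vanishes on $S$ and outside $B_{2R}(o)$, and is at most $3\|x-o\|$ everywhere. Time $0$ therefore contributes at most $36R^2(2R)^n$. Times $t\ge2$ contribute nothing, because $X_t\in S$.

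At time $1$, an additional error occurs only if $0<\operatorname{dist}(X_0,B_p)<\|x_p-o\|$ for some $p$. This event has probability at most $n2^{n-1}\varrho_p^n\|x_p-o\|/\varrho$, and the squared error on it is at most $9\|x_p-o\|^2$. At stage $j$,
$$\varrho_p^n\le4\tau^{-2}(13K^2)^{k-j}\varrho^n.$$
Summing these contributions, and using $K\ge26$, gives

$$J(\widetilde\pi)-J_0(\widetilde\pi)\le C\omega R^2\varrho^n\Big(1+\sum_{i\ge0}(13/K)^i\Big)\le3C\omega R^2\varrho^n,$$

where $C$ is independent of $\omega$ and $k$.

The weights $\varrho_p^n$ are proportional to $w_p$. By Lemma V.1, $\widehat u$ is thus the projection of $u$ onto the convex feasible set in the norm defining $J_0$. For a minimizer $\pi$ of $J$, the projection inequality yields

$$\varrho^n\|\pi(x(A_k))-\widehat u(A_k)\|^2\le J_0(\pi)-J_0(\widetilde\pi)\le J(\widetilde\pi)-J_0(\widetilde\pi)\le3C\omega R^2\varrho^n.$$

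Fix $\omega$ so that $3C\omega\le\kappa^2/9$. By (8), the error of $\pi$ at $x(A_k)$ is at least $\kappa R/3$. Applying (9) and (10) to $\widehat\pi_N$ from this initial state, we conclude that almost surely
$$\liminf_N\|\widehat\pi_N-\pi^*\|_\infty\ge\kappa R/3,\qquad\liminf_N\mathcal R(\widehat\pi_N)\ge\gamma\kappa R/48.$$

*(e) The exponent.* We have $R=\omega c_4(GK)^{-k/n}$ and $\varepsilon=\frac23\kappa RK^{-k}$. Hence
$$\lim_{k\to\infty}\frac{\log R}{\log\varepsilon}=\frac{\log(GK)}{\log(GK)+n\log K}.$$
Since $12K\le G\le13K$, the right side tends to $2/(n+2)$ as $K\to\infty$. Fix $K$ for which it is smaller than $\nu$. Then $\varepsilon\to0$ and $R/\varepsilon^\nu\to\infty$ as $k\to\infty$, which completes the proof. ∎
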